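\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\uA}{\underline A}
\newcommand{\uB}{\underline B}
\newcommand{\uX}{\underline X}
\newcommand{\RX}{\R\langle\uX\rangle}
\newcommand{\RXI}[1]{\R\langle\uX(#1)\rangle}
\newcommand{\SXI}[1]{\Sigma\langle\uX(#1)\rangle}
\newcommand{\Msp}{\cM(S)^{\mathrm{sparse}}}
\newcommand{\DS}{D_S^\infty}
\newcommand{\eps}{\varepsilon}
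\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title[The Sparse Noncommutative Positivstellensatz]{The Sparse Noncommutative Positivstellensatz:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article revisits the sparse Positivstellensatz for noncommutative polynomials of Klep, Magron and Povh [Math. Program. 193 (2022), pp.~789--829]. An example with three variables and $2\times2$ matrices shows that the theorem is false as stated. Under unchanged hypotheses, it becomes true after an arbitrarily small perturbation of the cone of certificates, which respects the sparsity pattern. The proof takes about a page, and a polar decomposition replaces the amalgamation theory of operator algebras. The unperturbed statement is deduced for a class of constraints containing the polyball and the polydisc. Converging sparse semidefinite bounds on the minimal eigenvalue are recovered in general.
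\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This article is about positivity certificates for polynomials in noncommuting variables, when the variables come in small overlapping blocks. Such certificates give lower bounds on eigenvalues by semidefinite programming (SDP), with applications in quantum information~\cite{PNA10}. If every term of a certificate involves only one block, then the matrices in the SDP remain small.

For commuting variables, Waki et al.~\cite{WKKM06} proposed sparse SDP relaxations, and Lasserre~\cite{Las06} proved their convergence under the running intersection property (RIP) by means of a sparse form of Putinar's Positivstellensatz. Grimm, Netzer and Schweighofer~\cite{GNS07} found a short proof, which splits a positive polynomial into positive summands, one for each block. The analogous statement for matrix-valued objectives is false~\cite[Example~5.1]{MWG24}, though it holds under a commutation hypothesis~\cite{Guo26}.

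For noncommuting variables, the dense Positivstellensatz is that of Helton and McCullough~\cite{HM04}. The main theorem of Klep, Magron and Povh~\cite[Theorem~3.3]{KMP22}, see also~\cite[\S6.4]{MW23}, is a sparse version of it. In the notation of Section~\ref{sec:prelim}, it asserts that under boundedness and RIP,
\begin{equation}
\label{eq:claim}
f\succ0 \text{ on } \DS \quad\Longrightarrow\quad f\in\Msp .
\end{equation}
The argument performs a Gelfand-Naimark-Segal (GNS) construction on each block and joins the results with an amalgamation theorem for $C^\star$-algebras. We know of no other argument for~\eqref{eq:claim}, and of no earlier correction.

\medskip
\paragraph{\textbf{Contributions}}
The implication~\eqref{eq:claim} cannot be proved in its stated generality, because it is false. It fails already for two balls of different radii (Example~\ref{ex:counter}), as does the convergence of the associated hierarchy. We prove the following in its place.

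In Section~\ref{sec:main} we keep the hypotheses of~\cite{KMP22} and show that, for \emph{every} $\eps>0$,
\[
f\succ0 \text{ on } \DS \quad\Longrightarrow\quad
f\in\Msp+\sum_{k=1}^p\Big(\sigma_k-\eps\sum_{i\in I_k}X_i\sigma_kX_i\Big)
\]
for some sums of hermitian squares $\sigma_k$ in the variables of the $k$th block (Theorem~\ref{th:main}). Thus~\eqref{eq:claim} is the endpoint $\eps=0$ of a family of true statements. The new terms are also what makes the proof short. They force \emph{right} multiplication to be bounded on the GNS spaces, and then infinite multiples of these spaces can simply be identified with one another. No $C^\star$-algebra or amalgamation theorem is needed.

In Section~\ref{sec:conseq} we take $\eps$ small. This proves~\eqref{eq:claim} exactly as stated whenever a solution of the constraints of one block always extends to a solution of all constraints (Corollary~\ref{cor:exact}), which is the case for every constraint set in the numerical experiments of~\cite{KMP22}. With no extra hypothesis, it gives sparse SDP bounds converging to the minimal eigenvalue (Corollary~\ref{cor:sdp}).

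The tools are not new. Separation followed by GNS is the scheme of~\cite{HM04}, and the induction along the RIP follows~\cite{Las06,KMP22}. Joining two representations by making their restrictions unitarily equivalent is the usual way to represent full amalgamated free products~\cite{Bla78,ADEL04}; see also~\cite{Fri14}, where GNS vectors are matched as well. Lemma~\ref{lem:absorb} is a form of the classical fact that quasi-equivalent representations have equivalent infinite multiples~\cite[\S5.3]{Dix77}, and bounded right multiplication is familiar from the GNS construction for traces. What we add is the observation that one linear inequality per hermitian square makes these tools apply, at arbitrarily small cost.

\section{Notation and Definitions}
\label{sec:prelim}

We mostly use the notation of~\cite{KMP22}, whose results we number as in the arXiv version.

\subsection{Noncommutative polynomials}
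Let $\RX$ be the free real algebra on $X_1,\dots,X_n$, with the involution $\star$ that reverses words. The length of a word $w$ is $|w|$. For $I\subseteq\{1,\dots,n\}$, let $\RXI{I}$ be the unital subalgebra generated by the $X_i$ with $i\in I$. We write $\Sym\RXI I$ for its symmetric elements and $\SXI I$ for its sums of hermitian squares $g^\star g$.

Given a finite set $S\subseteq\Sym\RX$, let $\DS$ consist of all tuples $\uA=(A_1,\dots,A_n)$ of bounded self-adjoint operators on a nonzero Hilbert space such that $s(\uA)\succeq0$ for all $s\in S$. We write ``$f\succ0$ on $\DS$'' if $\langle f(\uA)v,v\rangle>0$ for all $\uA\in\DS$ and all $v\ne0$. Our Hilbert spaces are real. Complex spaces give the same notion of positivity, as one sees by complexifying or by forgetting the complex structure.

The quadratic module $\cM(S)$ is the set of finite sums of terms $a^\star sa$ with $a\in\RX$ and $s\in S\cup\{1\}$. The dense Positivstellensatz is needed only in Corollary~\ref{cor:exact}.

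\begin{theorem}[{\cite[Theorem~1.2]{HM04}}]
\label{th:dense}
Suppose that $N-\sum_{i=1}^n X_i^2\in\cM(S)$ for some $N>0$. If $f\in\Sym\RX$ and $f\succ0$ on $\DS$, then $f\in\cM(S)$.
\end{theorem}

\subsection{Sparsity patterns}
Fix blocks $I_1,\dots,I_p$ with union $\{1,\dots,n\}$, and put
\[
V:=\RXI{I_1}+\dots+\RXI{I_p},\qquad S_k:=S\cap\RXI{I_k}.
\]
The sparse objective functions are the elements of $\Sym V:=V\cap\Sym\RX$. The hypotheses on $S$ are those of~\cite[Assumptions~2.3 and~2.4]{KMP22}, where we count the redundant constraints \cite[(2.5)]{KMP22} as members of $S$.

\begin{assumption}[Boundedness]
\label{hyp:bdd}
For some $N>0$, every $\uA\in\DS$ satisfies $\sum_{i=1}^nA_i^2\preceq N$, and $N-\sum_{i\in I_k}X_i^2\in S$ for $k=1,\dots,p$.
\end{assumption}

\begin{assumption}[RIP]
\label{hyp:rip}
One has $S=S_1\cup\dots\cup S_p$, and for each $k<p$ there is $\ell\le k$ with $I_{k+1}\cap(I_1\cup\dots\cup I_k)\subseteq I_\ell$.
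\end{assumption}

Let $\cM(S)^k$ be the quadratic module generated by $S_k$ in $\RXI{I_k}$, and let
\[
\Msp:=\cM(S)^1+\dots+\cM(S)^p .
\]
Under Assumption~\ref{hyp:bdd}, $\cM(S)^k$ contains $N-X_i^2$ for $i\in I_k$. For a word $w\in\RXI{I_k}$, consider the identities
\begin{align*}
N^{|w|+1}-(X_iw)^\star X_iw&=N(N^{|w|}-w^\star w)+w^\star(N-X_i^2)w,\\
1+N^{|w|}\pm(w+w^\star)&=(1\pm w)^\star(1\pm w)+(N^{|w|}-w^\star w).
\end{align*}
The first gives $N^{|w|}-w^\star w\in\cM(S)^k$ by induction. The second then shows that for each $g\in\Sym V$ there is $c>0$ with $c\pm g\in\Msp$. In other words, $1$ is an algebraic interior point of $\Msp$ in $\Sym V$.

\subsection{Separation and the GNS construction}
\label{sec:gns}
We use the Eidelheit-Kakutani theorem~\cite[\S III.1]{Bar02} in the following form. If a convex cone $C$ in a real vector space has an algebraic interior point $u$, and $f\notin C$, then some linear functional $L$ satisfies $L(u)=1$, $L(f)\le0$ and $L\ge0$ on $C$.

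Let $L$ be a linear functional on $\RXI{I_k}$ that is nonnegative on $\cM(S)^k$, with $L(1)=1$ and $L(g^\star)=L(g)$. Equip $\RXI{I_k}$ with the form $\langle g,h\rangle:=L(h^\star g)$, divide out the null vectors and complete, to obtain a Hilbert space $\cH(I_k)$. Since $\|X_ig\|^2\le N\|g\|^2$, left multiplication by $X_i$ defines a bounded self-adjoint operator $\hat X_i$ for each $i\in I_k$. From $\langle g(\hat X)h,h\rangle=L(h^\star gh)$ we get
\begin{equation}
\label{eq:gns}
\langle g(\hat X)1,1\rangle=L(g)\quad(g\in\RXI{I_k}),\qquad s(\hat X)\succeq0\quad(s\in S_k).
\end{equation}
For $J\subseteq I_k$, the closure $\cH(J)$ of $\RXI J$ in $\cH(I_k)$ is invariant under the $\hat X_i$ with $i\in J$. This space, these operators on it and the vector $1$ depend only on the restriction of $L$ to $\RXI J$.

\section{Sparse Representations in a Perturbed Cone}
\label{sec:main}

In this section we prove the corrected Positivstellensatz, and then show that a correction is necessary. Write $\Phi_k(g):=\sum_{i\in I_k}X_igX_i$, and for $\eps\ge0$ define the convex cone
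\[
\Msp_\eps:=\Msp+\sum_{k=1}^p\big\{\sigma-\eps\Phi_k(\sigma):\sigma\in\SXI{I_k}\big\}\subseteq\Sym V .
\]
Each of its generators involves a single block, and $\Msp_0=\Msp$.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{hyp:bdd} and~\ref{hyp:rip} hold, and let $f\in\Sym V$. If $f\succ0$ on $\DS$, then $f\in\Msp_\eps$ for every $\eps>0$.
\end{theorem}

The proof uses one observation about Hilbert spaces carrying bounded self-adjoint operators indexed by a set $J$. An \emph{intertwiner} between two such spaces is a bounded linear map that commutes with the $i$th operator for each $i\in J$. We write $\cong$ if there is a unitary intertwiner. The orthogonal sum of countably many copies of $E$, with the operators acting coordinatewise, is denoted by $\ell^2(E)$.

\begin{lemma}
\label{lem:absorb}
If some intertwiner $T:\ell^2(E)\to K$ has dense range, then $\ell^2(E)\oplus\ell^2(K)\cong\ell^2(E)$.
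\end{lemma}

\begin{proof}
The adjoint $T^*$ is an injective intertwiner, so $(TT^*)^{1/2}$ is an intertwiner with dense range in $K$. Hence $(TT^*)^{1/2}y\mapsto T^*y$ extends to an isometric intertwiner $K\to\ell^2(E)$. The orthogonal complement $K'$ of its range is invariant, so $\ell^2(E)\cong K\oplus K'$. Therefore
\[
\ell^2(E)\cong\ell^2(\ell^2(E))\cong\ell^2(K)\oplus\ell^2(K'),
\]
and the right-hand side absorbs one more copy of $\ell^2(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $f\notin\Msp_\eps$. Separation gives a linear functional $L$ on $\Sym V$ with $L(1)=1$, $L(f)\le0$ and $L\ge0$ on $\Msp_\eps$. Extend it to $V$ by $L(g):=L(g+g^\star)/2$, and form the spaces $\cH(I_k)$ and $\cH(J)$ of Section~\ref{sec:gns}. In each space $\ell^2(\cH(J))$, let $e:=(1,0,0,\dots)$.

\smallskip
\noindent\textbf{Step 1.} \emph{For $J\subseteq I_k$, there is a unitary $\ell^2(\cH(I_k))\to\ell^2(\cH(J))$ that sends $e$ to $e$ and intertwines the $\hat X_i$ with $i\in J$.}

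For $g\in\RXI{I_k}$ we have
\[
\eps\sum_{i\in I_k}\|gX_i\|^2=\eps L(\Phi_k(g^\star g))\le L(g^\star g)=\|g\|^2 .
\]
So if $w_1,w_2,\dots$ lists the words of $\RXI{I_k}$, then right multiplication by $w_j$ defines a bounded operator $R_j$ on $\cH(I_k)$. It commutes with all left multiplications. Put $E:=\cH(J)$, write $\cH(I_k)=E\oplus K$, and let $P$ be the orthogonal projection onto $K$. Since $E$ is invariant under the self-adjoint operators $\hat X_i$, $i\in J$, they commute with $P$. Choose $c_j>0$ with $\sum_jc_j\|R_j\|<\infty$. Then
\[
T:\ell^2(E)\to K,\qquad T(x_1,x_2,\dots):=\sum_jc_jPR_jx_j,
\]
is an intertwiner. Its range contains every $PR_j1=Pw_j$, hence is dense. By Lemma~\ref{lem:absorb},
\[
\ell^2(\cH(I_k))\cong E\oplus\big(\ell^2(E)\oplus\ell^2(K)\big)\cong E\oplus\ell^2(E)\cong\ell^2(\cH(J)).
\]
Here the summand $E$ that has been split off is the one in the first coordinate. It contains $e$ and is mapped identically, which proves the claim.

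\smallskip
\noindent\textbf{Step 2.} \emph{There are bounded self-adjoint operators $A_1,\dots,A_n$ on $\cH:=\ell^2(\cH(I_1))$ and unitaries $U_k:\ell^2(\cH(I_k))\to\cH$, $k=1,\dots,p$, such that}
\begin{equation}
\label{eq:glue}
U_ke=e,\qquad A_i=U_k\hat X_iU_k^*\quad(i\in I_k).
\end{equation}

Let $U_1$ be the identity, and define $A_i$ for $i\in I_1$ by~\eqref{eq:glue}. Suppose that the first $k$ blocks have been treated. By RIP, $J:=I_{k+1}\cap(I_1\cup\dots\cup I_k)$ lies in some $I_\ell$ with $\ell\le k$. Let $U_{k+1}$ be the composition
\[
\ell^2(\cH(I_{k+1}))\longrightarrow\ell^2(\cH(J))\longrightarrow\ell^2(\cH(I_\ell))\xrightarrow{\ U_\ell\ }\cH,
\]
where the first two unitaries come from Step~1. Then $U_{k+1}e=e$, and $A_i=U_{k+1}\hat X_iU_{k+1}^*$ for $i\in J$. For $i\in I_{k+1}\setminus J$ the operator $A_i$ has not been defined yet, and we define it by this formula.

\smallskip
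Every $s\in S$ lies in some $S_k$, so $\uA\in\DS$ by~\eqref{eq:gns} and~\eqref{eq:glue}. Writing $f=\sum_kf_k$ with $f_k\in\RXI{I_k}$, the same two formulas give
\[
\langle f(\uA)e,e\rangle=\sum_kL(f_k)=L(f)\le0 .
\]
This contradicts $f\succ0$ on $\DS$.
\end{proof}

The next example shows that Theorem~\ref{th:main} fails for $\eps=0$. It is thus a counterexample to~\cite[Theorem~3.3]{KMP22}.

\begin{example}
\label{ex:counter}
Let $I_1=\{1,2\}$ and $I_2=\{2,3\}$, and take the constraints
\[
1-X_1^2-X_2^2,\qquad 5-X_2^2-X_3^2 .
\]
They imply $A_1^2+A_2^2+A_3^2\preceq6$. Fix any $N\ge6$, and let $S$ consist of these two polynomials and the redundant ones $N-X_1^2-X_2^2$ and $N-X_2^2-X_3^2$. Then Assumptions~\ref{hyp:bdd} and~\ref{hyp:rip} hold. As $A_2^2\preceq1$ on $\DS$, the polynomial
\[
f:=1+X_3(1-X_2^2)X_3\in\Sym\RXI{I_2}
\]
satisfies $f\succeq1$ on $\DS$. We claim that $f\notin\Msp$. Let
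\[
B_2:=\begin{bmatrix}0&0\\0&2\end{bmatrix},\qquad
B_3:=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
L(g):=\begin{cases}g(0,0)&\text{if } g\in\RXI{I_1},\\ g(B_2,B_3)_{1,1}&\text{if } g\in\RXI{I_2}.\end{cases}
\]
On $\RXI{I_1}\cap\RXI{I_2}=\R[X_2]$ both formulas give $g(0)$, so they define a linear functional on $V$. The point $(0,0)$ satisfies $S_1$. The pair $(B_2,B_3)$ satisfies $S_2$, because $B_2^2+B_3^2=\diag(1,5)$. Hence $L\ge0$ on $\Msp$. But $f(B_2,B_3)=\diag(-2,2)$, so $L(f)=-2$, which proves the claim.

The same functional shows that every bound in the sparse hierarchy of~\cite[\S5.2]{KMP22} is at most $-2$, while the minimal eigenvalue is $1$. So \cite[Corollary~5.9]{KMP22} fails too.

For comparison, here is the certificate promised by Theorem~\ref{th:main}. Take an integer $r\ge1/\eps$ and $\sigma:=X_2^{2r}/(\eps r)$. Then
\[
f=(1-\sigma)+X_3\big(1-X_2^2+X_2^{2r}/r\big)X_3+\eps X_2\sigma X_2+\big(\sigma-\eps\Phi_2(\sigma)\big).
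\]
The first term lies in $\cM(S)^1$. The next two lie in $\SXI{I_2}$, since the univariate polynomial $1-x^2+x^{2r}/r$ is nonnegative and therefore a sum of squares.
\end{example}

\begin{remark}
The argument in~\cite{KMP22} invokes embeddings $\iota_k:\mathcal B(\cH(I_1\cap I_2))\to\mathcal B(\cH(I_k))$ that send $\hat X_i$ to $\hat X_i$ for $i\in I_1\cap I_2$. These need not exist. In Example~\ref{ex:counter}, $\hat X_2$ is zero on $\cH(I_1\cap I_2)=\R$, but it is nonzero on $\cH(I_2)$, where $\|X_2X_3\|^2=4$.

The correction is invisible in the commutative theorem of~\cite{Las06}. There $\sigma-\eps\Phi_k(\sigma)$ equals $\sigma\cdot(1-\eps\sum_{i\in I_k}X_i^2)$, which already lies in the $k$th quadratic module when $\eps\le1/N$.
\end{remark}

\section{Unperturbed Representations and Eigenvalue Optimization}
\label{sec:conseq}

This section shows that the perturbation costs little when $\eps$ is small. Throughout, Assumptions~\ref{hyp:bdd} and~\ref{hyp:rip} hold and $f=\sum_wf_ww\in\Sym V$. Let
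\[
\lmin:=\inf\{\langle f(\uA)v,v\rangle:\uA\in\DS,\ \|v\|=1\},
\]
and fix $b\in\R$ with $f\preceq b$ on $\DS$, for instance $b=\sum_w|f_w|N^{|w|/2}$. Membership of $f-\lambda$ in $\Msp_\eps$ means that
\begin{equation}
\label{eq:cert}
f-\lambda=\sum_{k=1}^p\big(m_k+\sigma_k-\eps\Phi_k(\sigma_k)\big),\qquad m_k\in\cM(S)^k,\quad\sigma_k\in\SXI{I_k}.
\end{equation}

\begin{lemma}
\label{lem:small}
If~\eqref{eq:cert} holds with $0<\eps<1/N$, then on $\DS$ one has
\[
\eps\sum_{k=1}^p\Phi_k(\sigma_k)\preceq\frac{\eps N}{1-\eps N}\,(b-\lambda).
\]
\end{lemma}

\begin{proof}
Let $\uA\in\DS$ and $Q:=\sum_k\sigma_k(\uA)\succeq0$. Then
\[
\sum_k\Phi_k(\sigma_k)(\uA)\preceq\sum_{i=1}^nA_iQA_i\preceq N\|Q\| .
\]
By~\eqref{eq:cert}, $Q\preceq b-\lambda+\eps N\|Q\|$, so $\|Q\|\le(b-\lambda)/(1-\eps N)$.
\end{proof}

\subsection{Removing the Perturbation}
We begin with a noncommutative counterpart of~\cite[Lemma~3]{GNS07}.

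\begin{corollary}
\label{cor:split}
If $f\succ0$ on $\DS$, then $f=g_1+\dots+g_p$ with $g_k\in\Sym\RXI{I_k}$ and $g_k\succ0$ on $\DS$.
\end{corollary}

\begin{proof}
We may assume $\DS\ne\emptyset$. First, $\lmin$ is attained, and so is positive. Indeed, along a minimizing sequence the functionals $g\mapsto\langle g(\uA)v,v\rangle$ are bounded by $N^{|w|/2}$ on each word $w$. A subsequence converges pointwise to a functional on $\RX$ that is nonnegative on $\cM(S)$. The construction of Section~\ref{sec:gns}, applied to all the variables, turns it into a minimizer.

Put $\lambda:=\lmin/2$, and choose $\eps\in(0,1/N)$ so small that the bound in Lemma~\ref{lem:small} is less than $\lambda/p$. Theorem~\ref{th:main} provides a representation~\eqref{eq:cert}. Since each $\Phi_k(\sigma_k)$ is a sum of hermitian squares, the bound applies to each $\eps\Phi_k(\sigma_k)$ separately. Take $g_k:=m_k+\sigma_k+\lambda/p-\eps\Phi_k(\sigma_k)$.
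\end{proof}

Call $S$ \emph{extendable} if the following holds for each $k$. Whenever bounded self-adjoint operators $\uB=(B_i)_{i\in I_k}$ on a Hilbert space $\cH\neq0$ satisfy $S_k$, there is $\uA\in\DS$, acting on $\cH$ or on a larger Hilbert space, with $A_i|_{\cH}=B_i$ for $i\in I_k$.

\begin{corollary}
\label{cor:exact}
\leavevmode
\begin{enumerate}[\rm (i)]
\item The implication~\eqref{eq:claim} holds for all $f\in\Sym V$ if and only if it holds for all $f\in\bigcup_k\Sym\RXI{I_k}$.
\item If $S$ is extendable, then~\eqref{eq:claim} holds for all $f\in\Sym V$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~(i) is immediate from Corollary~\ref{cor:split}. For~(ii), write $f=\sum_kg_k$ as in that corollary. If $\uB$ satisfies $S_k$ and $\uA\in\DS$ extends it, then $g_k(\uB)=g_k(\uA)|_{\cH}\succ0$. Theorem~\ref{th:dense}, applied to $S_k$ in $\RXI{I_k}$, gives $g_k\in\cM(S)^k$.
\end{proof}

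\begin{example}
The polyball $\{1-\sum_{i\in I_k}X_i^2\}_k$ and the polydisc $\{1-X_i^2\}_i$ are extendable: put $A_i:=0$ for $i\notin I_k$. So is the set $\{1-X_i^2,\ X_i-1/3\}_i$ of~\cite[\S7.2]{KMP22}: let $A_i$ be the identity for $i\notin I_k$. Adding redundant constraints preserves extendability. Hence \cite[Theorem~3.3]{KMP22} is true for these three families.
\end{example}

\subsection{Converging Bounds on the Minimal Eigenvalue}
Let $\lambda_{d,\eps}$ be the supremum of those $\lambda$ for which~\eqref{eq:cert} holds with every $\Phi_k(\sigma_k)$, and every term $a^\star sa$ of every $m_k$, of degree at most $2d$. In terms of Gram matrices this is an SDP. It differs from the order $d$ sparse relaxation of~\cite{KMP22} by one more positive semidefinite matrix for each block, indexed by the words of length less than $d$ in that block.

\begin{corollary}
\label{cor:sdp}
Let $\DS\ne\emptyset$ and $0<\eps<1/N$. The values $\mu_{d,\eps}:=(\lambda_{d,\eps}-\eps Nb)/(1-\eps N)$ are nondecreasing in $d$, and
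\[
\lmin-\frac{\eps N}{1-\eps N}\,(b-\lmin)\le\lim_{d\to\infty}\mu_{d,\eps}\le\lmin .
\]
In particular, each $\mu_{d,\eps}$ is a lower bound on $\lmin$, and $\lim_{\eps\to0}\lim_{d\to\infty}\mu_{d,\eps}=\lmin$.
\end{corollary}

\begin{proof}
Monotonicity is clear. If~\eqref{eq:cert} holds, then Lemma~\ref{lem:small} gives $\lmin-\lambda\ge-\eps N(b-\lambda)/(1-\eps N)$, that is, $\lambda\le(1-\eps N)\lmin+\eps Nb$. This is the upper bound. By Theorem~\ref{th:main}, every $\lambda<\lmin$ is feasible for large $d$. So $\lim_d\lambda_{d,\eps}\ge\lmin$, which is the lower bound.
\end{proof}

\section{Conclusion and Perspectives}

Boundedness and RIP do not suffice for certificates in $\Msp$, but they do suffice for certificates in $\Msp_\eps$ for every $\eps>0$. The proof requires only separation, the GNS construction and a polar decomposition. For extendable constraints the perturbation can be dropped.

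Our argument gives no degree bounds, and it would be useful to know how $d$ should grow as $\eps$ decreases in Corollary~\ref{cor:sdp}. We have not examined the results of~\cite{KMP22} on optimizer extraction and trace optimization, and make no claim about them.

\begin{thebibliography}{WKKM06}

\bibitem[ADEL04]{ADEL04}
Scott Armstrong, Ken Dykema, Ruy Exel, and Hanfeng Li.
\newblock On embeddings of full amalgamated free product $C^*$-algebras.
\newblock {\em Proc. Amer. Math. Soc.}, 132:2019--2030, 2004.

\bibitem[Bar02]{Bar02}
Alexander Barvinok.
\newblock {\em A course in convexity}.
\newblock American Mathematical Society, Providence, RI, 2002.

\bibitem[Bla78]{Bla78}
Bruce~E. Blackadar.
\newblock Weak expectations and nuclear $C^*$-algebras.
\newblock {\em Indiana Univ. Math. J.}, 27(6):1021--1026, 1978.

\bibitem[Dix77]{Dix77}
Jacques Dixmier.
\newblock {\em $C^*$-algebras}.
\newblock North-Holland, Amsterdam, 1977.

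\bibitem[Fri14]{Fri14}
Tobias Fritz.
\newblock Operator system structures on the unital direct sum of $C^*$-algebras.
\newblock {\em Rocky Mountain J. Math.}, 44, 2014. arXiv:1011.1247.

\bibitem[GNS07]{GNS07}
David Grimm, Tim Netzer, and Markus Schweighofer.
\newblock A note on the representation of positive polynomials with structured sparsity.
\newblock {\em Arch. Math.}, 89(5):399--403, 2007.

\bibitem[Guo26]{Guo26}
Feng Guo.
\newblock A correlative-sparse matrix Positivstellensatz under pointwise commutation with applications to polynomial matrix optimization.
\newblock Preprint, arXiv:2611.31784, 2026.

\bibitem[HM04]{HM04}
J.~William Helton and Scott~A. McCullough.
\newblock A Positivstellensatz for non-commutative polynomials.
\newblock {\em Trans. Amer. Math. Soc.}, 356(9):3721--3737, 2004.

\bibitem[KMP22]{KMP22}
Igor Klep, Victor Magron, and Janez Povh.
\newblock Sparse noncommutative polynomial optimization.
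\newblock {\em Math. Program.}, 193:789--829, 2022. arXiv:1909.00569.

\bibitem[Las06]{Las06}
Jean-Bernard Lasserre.
\newblock Convergent SDP-relaxations in polynomial optimization with sparsity.
\newblock {\em SIAM J. Optim.}, 17(3):822--843, 2006.

\bibitem[MW23]{MW23}
Victor Magron and Jie Wang.
\newblock {\em Sparse polynomial optimization: theory and practice}.
\newblock World Scientific, 2023. arXiv:2208.11158.

\bibitem[MWG24]{MWG24}
Jared Miller, Jie Wang, and Feng Guo.
\newblock Sparse polynomial matrix optimization.
\newblock Preprint, arXiv:2411.15479, 2024.

\bibitem[PNA10]{PNA10}
Stefano Pironio, Miguel Navascu\'es, and Antonio Ac\'{\i}n.
\newblock Convergent relaxations of polynomial optimization problems with noncommuting variables.
\newblock {\em SIAM J. Optim.}, 20(5):2157--2180, 2010.

\bibitem[WKKM06]{WKKM06}
Hayato Waki, Sunyoung Kim, Masakazu Kojima, and Masakazu Muramatsu.
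\newblock Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity.
\newblock {\em SIAM J. Optim.}, 17(1):218--242, 2006.

\end{thebibliography}

\end{document}
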